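# On plugging in the Schweder–Spjøtvoll estimator under Gaussian dependence when only small p-values are rejected

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-sided composite null hypotheses for jointly normal test statistics with unit variances and unknown correlations. Under strong dependence, the Schweder–Spjøtvoll estimator is inconsistent. We prove that, with high probability, it is still an approximate upper bound for the number of true null hypotheses that matter in the far tail.

This has consequences for plug-in tests at level $\alpha$ that reject only $p$-values not exceeding a cap $\kappa$. Let $t=\Phi^{-1}(1-\kappa)\ge2$ and suppose that $\omega=\log(t/\alpha)/t$ is sufficiently small. Then the error rate is at most $\alpha(1+O(\omega))$, uniformly in the number of hypotheses, the means and the correlations. For the Bonferroni and Benjamini–Yekutieli tests this holds under every correlation matrix, also with randomized $p$-values and a data-driven randomization constant. For Storey's adaptive linear step-up test it holds under non-negative correlations.

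For the latter test, with $\lambda=1/2$ and $\alpha\le1/16$, we also prove a lower bound. Its worst-case false discovery rate under non-negative correlations is $\alpha(1+o(1))$ if and only if $\log(1/\kappa)/\log^2(1/\alpha)\to\infty$. Our constants are too large for numerical calibration.

## 1 Introduction

Many multiple tests are calibrated as if all $m$ null hypotheses were true. Adaptive tests gain power by replacing $m$ with $m\hat\pi_0$, where $\hat\pi_0$ estimates the proportion of true null hypotheses. The standard choice is the estimator of Schweder and Spjøtvoll (1982),
$$
\hat\pi_0(\lambda)=\frac{\#\{j:p_j>\lambda\}}{m(1-\lambda)} .
$$
For composite null hypotheses, $p$-values computed under least favorable parameter configurations (LFCs) inflate this estimator. Dickhaus (2013) and Hoang and Dickhaus (2020) reduce the bias by randomization. The latter authors also observe in simulations that randomization makes the estimator less sensitive to dependence. This raises the question whether such estimators may be plugged into a multiple test when the dependence is strong and unknown.

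The classical guarantees are due to Storey et al. (2004) for the false discovery rate (FDR) and to Finner and Gontscharuk (2009) for the family-wise error rate (FWER). They rest on independence, or on dependence so weak that the empirical distribution function (ecdf) of the $p$-values stabilizes. Guo and Sarkar (2020) treat independent blocks. For Bonferroni tests that discard large $p$-values, Zhao et al. (2019) treat equicorrelation, and Ellis et al. (2020) treat vanishing average correlation, among other cases.

Under strong correlation the ecdf remains random in the limit (Azriel and Schwartzman 2015), and simulations show that Storey's test exceeds its level (Benjamini et al. 2006). Blanchard and Roquain (2009) construct other adaptive tests that are valid under dependence, at the cost of a constant factor. The calibration of Fithian and Lei (2022) uses the correlation matrix. The recent results of Dobriban (2026) and Lei (2026) on Gaussian dependence concern the non-adaptive test of Benjamini and Hochberg (1995). We are not aware of a published guarantee for the Schweder–Spjøtvoll plug-in that is uniform over all Gaussian correlation matrices, or over all non-negative ones.

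We show that in Gaussian models the estimator can miss only those true null hypotheses that contribute almost nothing to the far tail. More precisely, every model has a number $n$ with two properties. The estimated number of true null hypotheses is at least about $n$ with high probability. Also, after removal of at most $n$ true null hypotheses, the remaining ones are jointly negligible among the $p$-values below $\kappa$. This result does not refer to any particular test, and its error terms do not depend on $m$. It yields error bounds for plug-in tests that reject only $p$-values below $\kappa$, and a lower bound determines how small $\kappa$ has to be.

Section 2 introduces the model and the estimators. Section 3 states the structural result, and Section 4 applies it to plug-in tests. Section 5 discusses the limitations. The theorems are proved in the appendix.

## 2 Model Setup

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We assume the following throughout.

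**(A1)** We observe $X\sim N_m(\theta,\Sigma)$. The mean $\theta\in\mathbb R^m$ and the correlation matrix $\Sigma$, which may be singular, are unknown.

**(A2)** For $1\le j\le m$, we test $H_j:\theta_j\le0$ against $\theta_j>0$ with the LFC-based $p$-value $p_j=\bar\Phi(X_j)$.

This is the multiple $Z$-tests model of Hoang and Dickhaus (2020) with a Gaussian copula. We write $\mathcal N=\{j:\theta_j\le0\}$. For an interval $I\subseteq[0,1]$ of length $|I|$, we put
$$N(I)=\#\{j\in\mathcal N:p_j\in I\}.$$
A test with rejection set $\mathcal R$ of size $R$ has $\mathrm{FDR}=\mathbb E[|\mathcal R\cap\mathcal N|/\max(R,1)]$ and $\mathrm{FWER}=\mathbb P(\mathcal R\cap\mathcal N\ne\emptyset)$.

**Definition 1.** A possibly randomized statistic $\hat m\ge0$ is *of Schweder–Spjøtvoll type with constant $B\ge1$* if there are finitely many intervals $I_l\subseteq[0,1]$ and weights $b_l\ge0$, all of which may depend on $X$, such that $\sum_l b_l|I_l|=1$, $\sum_l b_l\le B$, and
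$$
\sum_l b_l\,\#\{j:p_j\in I_l\}\le\mathbb E[\hat m\mid X]<\infty,\qquad \mathrm{Var}(\hat m\mid X)\le B\,\mathbb E[\hat m\mid X].
$$

**Example 1 (LFC-based $p$-values).** The statistic $m\hat\pi_0(\lambda)$ and Storey's version $m\hat\pi_0(\lambda)+1/(1-\lambda)$ are of this type with $B=1/(1-\lambda_0)$, for any data-driven $\lambda\le\lambda_0<1$. For fixed $\lambda$ they are non-decreasing in each $p$-value. So are their minima over $\lambda\le\lambda_0$, which are studied by Gao and Roquain (2026).

**Example 2 (Randomized $p$-values).** Let $U_1,\dots,U_m$ be independent uniform variables on $[0,1]$, independent of $X$. Hoang and Dickhaus (2020) replace $p_j$ by $p_j/c$ if $p_j<c$ and by $U_j$ otherwise. Let $\hat\pi_0(\lambda,c)$ be the resulting estimator, and let $\hat m=m\hat\pi_0(\lambda,c)$. For any $c=c(X)\in[0,1]$, including their data-driven choice,
$$
\mathbb E[\hat m\mid X]=\#\{j:p_j\ge c\}+\frac{\#\{j:\lambda c<p_j<c\}}{1-\lambda},\qquad \mathrm{Var}(\hat m\mid X)=\frac{\lambda\,\#\{j:p_j\ge c\}}{1-\lambda}.
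$$
Thus Definition 1 holds with $B=2/(1-\lambda)$.

## 3 The effective set of true null hypotheses

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $t\ge2$ and $0<\eta\le1/t$, and put*
$$\kappa=\bar\Phi(t),\qquad\varepsilon=C_0\,\frac{\log(1/\eta)}{t}.$$
*For every model satisfying (A1) and (A2), there are a non-random number $n\ge0$ and a non-random set $D\subseteq\mathcal N$ with $|D|\le n$, such that each of the following events has probability at least $1-\eta$:*
$$
N(I)\ge(|I|-\varepsilon)\,n\quad\text{for all intervals } I\subseteq[0,1],\tag{1}
$$
$$
\sum_{j\in\mathcal N\setminus D}\frac{\mathbf 1\{p_j\le\kappa\}}{p_j}\le\eta\,n.\tag{2}
$$

**Remark 1.**

(a) On the event (1), every estimator from Definition 1 has conditional mean at least $(1-B\varepsilon)n$. On the event (2), for every $y\le\kappa$, at most $\eta ny$ true null hypotheses outside $D$ have $p_j\le y$. Hence, below $\kappa$, the problem behaves as if there were at most $n$ true null hypotheses.

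(b) The ratio $n/|\mathcal N|$ may be arbitrarily small, because of either dependence or negative means. Neither $n$ nor $D$ has to be known.

(c) The proof has two parts. First, if the estimator is small with non-negligible probability, then all but $n$ null statistics have a noticeably negative mean or load on a common system of factors. Second, we rotate the underlying Gaussian vector towards an independent copy. Every extreme statistic passes through the center of the distribution on the way, where it is counted by the estimator. A correlated copy was used by Chatterjee (2014) and Ding et al. (2015) to obtain many near-maxima of a centered Gaussian field. The rotation goes back to Maurey and Pisier (see Pisier 1986).

## 4 Plug-in multiple tests

### 4.1 Upper bounds

Following Blanchard and Roquain (2008), a *shape function* is a function $\beta(r)=\sum_{k\le r}k\nu_k$, where $\nu$ is a probability vector on $\{1,\dots,m\}$. The choice $\beta(r)=r/S_m$ with $S_m=\sum_{k\le m}1/k$ gives the test of Benjamini and Yekutieli (2001).

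Let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered $p$-values. The *adaptive linear step-up test with cap $\kappa$* rejects the hypotheses with the $R$ smallest $p$-values, where
$$
R=\max\{r:\ p_{(r)}\le\min(\kappa,\alpha r/\hat m)\},\qquad\max\emptyset=0.\tag{3}
$$

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Assume (A1) and (A2), and let $\hat m$ be of Schweder–Spjøtvoll type with constant $B$. Let $\alpha\in(0,1)$, $t\ge2$, $\kappa=\bar\Phi(t)$ and $\omega=\log(t/\alpha)/t$. If $C_1B\omega\le1$, then each of the following error rates is at most*
$$\alpha\,(1+C_1B\omega).$$

*(a) For arbitrary $\Sigma$ and any fixed shape function $\beta$: the FDR of any test such that $p_j\le\kappa$ and $\hat m p_j\le\alpha\beta(R)$ for all $j\in\mathcal R$.*

*(b) For arbitrary $\Sigma$: the FWER of any test such that $p_j\le\kappa$ and $\hat m p_j\le\alpha$ for all $j\in\mathcal R$.*

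*(c) For $\Sigma$ with non-negative entries: the FDR of the test (3), provided that $\hat m$ is a positive function of the $p$-values that is non-decreasing in each of them.*

For the Bonferroni and Benjamini–Yekutieli tests, a vanishing lower bound on $\hat\pi_0$ can take the place of the cap.

**Corollary 1.** *Fix $\alpha,\lambda\in(0,1)$, and let $\hat\pi_0=\hat\pi_0(\lambda,c)$ with any data-driven $c$. Run the Benjamini–Yekutieli test at level $\alpha/\max(\hat\pi_0,S_m^{-1/2})$. Then*
$$\limsup_{m\to\infty}\ \sup_{\theta,\Sigma}\mathrm{FDR}\le\alpha.$$
*The Bonferroni test at level $\alpha/\max(\hat\pi_0,m^{-1/2})$ satisfies*
$$\sup_{\theta,\Sigma}\mathrm{FWER}\le\alpha+O\big(\log\log m/\sqrt{\log m}\big).$$

*Proof.* The critical values are at most $\kappa=\alpha S_m^{-1/2}$ and $\kappa=\alpha m^{-1/2}$, respectively. Apply parts (a) and (b) of Theorem 2, using Example 2 and $t^2\sim2\log(1/\kappa)$. ∎

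### 4.2 A lower bound

Consider the test (3) with Storey's estimator $\hat m=2(1+\#\{j:p_j>1/2\})$. Let $\mathrm{FDR}^*(\alpha,\kappa)$ be the supremum of its FDR over all $m$, all $\theta$, and all $\Sigma$ with non-negative entries.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $\alpha\le1/16$ and $\kappa=\bar\Phi(t)$ with $t\ge2$,*
$$
\mathrm{FDR}^*(\alpha,\kappa)\ge\alpha\Big(1+c_0\,\frac{\log^2(1/\alpha)}{T\log(T/\alpha)}\Big),\qquad T=\max\{t,\log(1/\alpha)\}.
$$

**Corollary 2.** *Let $\alpha\le1/16$ and $\kappa=\bar\Phi(t)$ with $t\ge2$.*

*(a) Along any sequence of such pairs $(\alpha,\kappa)$,*
$$\frac{\mathrm{FDR}^*(\alpha,\kappa)}{\alpha}\to1\quad\text{if and only if}\quad\frac{\log(1/\kappa)}{\log^2(1/\alpha)}\to\infty.$$

*(b) If $4C_1\log(1/\alpha)\le t\le1/\alpha$, then $\mathrm{FDR}^*(\alpha,\kappa)/\alpha-1$ lies between two positive absolute multiples of $\log(1/\alpha)/\sqrt{\log(1/\kappa)}$.*

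*(c) For fixed $\alpha$ and $\kappa\to0$, we have $\mathrm{FDR}^*(\alpha,\kappa)-\alpha=(\log(1/\kappa))^{-1/2+o(1)}$.*

*Proof.* For $t\ge2$, the ratio $t^2/\log(1/\kappa)$ is bounded away from zero and infinity. If $t/\log(1/\alpha)\to\infty$, then $\omega\to0$, and Theorems 2(c) and 3 give the convergence in (a). If $t/\log(1/\alpha)$ is bounded along a subsequence, the relative excess in Theorem 3 is bounded away from zero along it.

In the range of (b), we have $\log(1/\alpha)\le\log(t/\alpha)\le2\log(1/\alpha)$, so the two bounds have the same order. For fixed $\alpha$, their orders are $1/(t\log t)$ and $(\log t)/t$, which gives (c). ∎

**Remark 2.** Joint normality cannot be replaced by positive regression dependence. With probability $1/2$ each, draw all $p$-values independently and uniformly from $(0,1/2)$, or all from $(1/2,1)$. They are marginally uniform and positively regression dependent. In the first case, Storey's estimator equals $2$. Hence, under this global null distribution, the FDR of (3) tends to $1/2$ as $m\to\infty$, for all fixed $\alpha$ and $\kappa<1/2$.

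## 5 Discussion

Consistency of $\hat\pi_0$ is not needed for plug-in tests in Gaussian models, as long as only sufficiently small $p$-values are rejected. For Storey's test under non-negative correlations, Corollary 2 identifies how small they have to be.

Several restrictions remain. Our constants are very large, so the results describe orders of magnitude and do not certify a cap for practical use. For fixed $\alpha$, the upper and lower bounds differ by a factor of order $\log^2t$. Theorem 2(c) needs a monotone estimator, so for the randomized estimator we have treated the Bonferroni and shape function tests, but not the linear step-up test. Finally, Studentized statistics are not covered.

## Appendix

### Notation and two lemmas

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and let $Z,W\sim\gamma$ be independent. Choose unit vectors $v_j$ with $\langle v_j,v_k\rangle=\Sigma_{jk}$, and put
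$$\xi_j(z)=\langle v_j,z\rangle,\qquad X_j(z)=\theta_j+\xi_j(z).$$
We may assume that $X_j=X_j(Z)$. We use the following standard facts.

- For $x\ge0$, $2\bar\Phi(x)\le e^{-x^2/2}$.
- The hazard rate $\chi=\varphi/\bar\Phi$ is increasing and $1$-Lipschitz, and $x\le\chi(x)\le2x$ for $x\ge1$.
- The isoperimetric inequality (Borell 1975) states that $\gamma\{\operatorname{dist}(\cdot,A)<r\}\ge\Phi(\Phi^{-1}(\gamma(A))+r)$.
- If $f$ is $1$-Lipschitz, then $\mathbb P(f(Z)>\mathbb Ef(Z)+r)\le e^{-r^2/2}$.

**Lemma 1.** *Let $\pi$ be a probability vector such that the largest eigenvalue of $\sum_j\pi_jv_jv_j^\top$ is at most $\zeta$. For an interval $I$, let $S=\sum_j\pi_j\mathbf 1\{p_j\in I\}$. Then $\mathbb P(S\le\mathbb ES-y)\le e^{-2y^2/\zeta}$ for all $y>0$.*

*Proof.* We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball 1989; Chen et al. 2015). It states that if $c_j\ge0$ and $\sum_jc_jv_jv_j^\top\preceq\mathrm{Id}$, then
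$$\mathbb E\prod_jf_j(\xi_j(Z))^{c_j}\le\prod_j\big(\mathbb Ef_j(\xi_j(Z))\big)^{c_j}$$
for all measurable $f_j\ge0$. Take $c_j=\pi_j/\zeta$ and $f_j=\exp\{-s\zeta(\mathbf 1\{p_j\in I\}-\mathbb P(p_j\in I))\}$. Hoeffding's lemma gives $\mathbb Ee^{-s(S-\mathbb ES)}\le e^{s^2\zeta/8}$. Now apply Markov's inequality with $s=4y/\zeta$. ∎

For a Borel set $A$ and $0\le\rho<1$, let
$$P_\rho(z,A)=\mathbb P\big(\rho z+\sqrt{1-\rho^2}\,W\in A\big).$$
The next lemma combines the martingale representation of Rota (1962) with the Harnack inequality of Wang (1997). We include both arguments.

**Lemma 2.** *Let $\eta\le1/8$ and $\gamma(A)\ge\eta^2$. There is a set $G_1$ with $\gamma(G_1)\ge1-\eta^3$ such that*
$$P_\rho(z,A)\ge\eta^{34/(1-\rho^2)}\qquad\text{for all }z\in G_1\text{ and }0\le\rho<1.$$

*Proof.* Let $(Z_s)_{s\ge0}$ be the stationary Ornstein–Uhlenbeck process with marginal law $\gamma$ and correlation $e^{-s}$ at lag $s$. By reversibility,
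$$M_s:=\mathbb P(Z_0\in A\mid Z_r,\ r\ge s)=P_{e^{-s}}(Z_s,A).$$
Put $g=\gamma(A)$. For a finite set $F$ of positive times, decompose according to the largest $s\in F$ with $M_s<g/2$. This gives $\mathbb P(Z_0\in A,\ \min_{s\in F}M_s<g/2)\le g/2$. Hence the event $E=\{M_s\ge g/2\text{ for all rational }s>0\}$ has probability at least $g/2$.

It follows that $A^*=\{z:\mathbb P(E\mid Z_0=z)\ge g/4\}$ satisfies $\gamma(A^*)\ge g/4\ge\eta^3$. For rational $s>0$,
$$P_{e^{-2s}}(Z_0,A)=\mathbb E[M_s\mid Z_0]\ge(g/2)\,\mathbb P(E\mid Z_0).$$
After removing a null set from $A^*$, continuity in $\rho$ gives $P_\rho(z',A)\ge g^2/8\ge\eta^5$ for all $z'\in A^*$ and $0\le\rho<1$.

Let $L=\log(1/\eta)$ and $G_1=\{z:\operatorname{dist}(z,A^*)<2\sqrt{6L}\}$. By isoperimetry, $\gamma(G_1)\ge1-\eta^3$. For $z\in G_1$, choose $z'\in A^*$ with $|z-z'|^2\le24L$. A Gaussian change of mean and the Cauchy–Schwarz inequality give
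$$P_\rho(z',A)^2\le P_\rho(z,A)\exp\{\rho^2|z-z'|^2/(1-\rho^2)\}.$$
Thus $P_\rho(z,A)\ge\eta^{10+24/(1-\rho^2)}$, which proves the claim. ∎

### Proof of Theorem 1

If $\varepsilon\ge1$, take $D=\mathcal N$ and $n=|\mathcal N|$. So assume $\varepsilon<1$ and put $L=\log(1/\eta)$. Then $t>C_0L$ and $L\ge\log t\ge\log2$. By choosing $C_0$ large, we can therefore make $t$, $L$ and $t/L$ exceed any given absolute constant. We use this, and $t\le1/\eta$, without further comment. All indices in this proof belong to $\mathcal N$.

**Step 1: The number $n$.** Let
$$N^*=\inf_{|I|>\varepsilon}\frac{N(I)}{|I|-\varepsilon},$$
and let $n$ be an $\eta$-quantile of $N^*$, so that
$$
\mathbb P(N^*<n)\le\eta\le\mathbb P(N^*\le n).\tag{4}
$$
The first inequality proves the assertion about (1).

**Step 2: The set $D$.** Put
$$a_0=360L/t,\qquad\zeta=6400L/t^2,\qquad D_0=\{j:\theta_j\ge-a_0\},\qquad k=\lfloor n\rfloor+1.$$
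We claim that there is a positive semidefinite matrix $Q$ of trace one such that
$$D:=\{j\in D_0:v_j^\top Qv_j\le\zeta\}$$
has fewer than $k$ elements, so that $|D|\le n$. If $|D_0|<k$, any $Q$ will do. Otherwise, let $\Pi$ be the set of probability vectors on $D_0$ with all entries at most $1/k$.

Suppose that some $\pi\in\Pi$ satisfies the assumption of Lemma 1. For $j\in D_0$, the total variation distance between $N(\theta_j,1)$ and $N(0,1)$ is at most $a_0$, so $\mathbb P(p_j\in I)\ge|I|-a_0$. Apply Lemma 1 with $y=\sqrt{2\zeta L}\le114L/t$ to all open intervals whose endpoints are multiples of $1/\lfloor t\rfloor$. There are at most $t^2$ of them. Approximating other intervals from inside, we obtain, with probability at least $1-t^2\eta^4>1-\eta$,
$$
\frac{N(I)}k\ge\sum_j\pi_j\mathbf 1\{p_j\in I\}\ge|I|-\frac4t-a_0-y\ge|I|-\varepsilon\qquad\text{for all }I.
$$
On this event $N^*\ge k>n$, which contradicts (4).

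Hence $\min_{\pi\in\Pi}\max_Q\sum_j\pi_jv_j^\top Qv_j>\zeta$, where $Q$ ranges over the positive semidefinite matrices of trace one. By the minimax theorem, a single $Q$ satisfies $\sum_j\pi_jv_j^\top Qv_j>\zeta$ for all $\pi\in\Pi$. Taking $\pi$ uniform on $k$ indices proves the claim.

For $h\in\{1,2,4,8,\dots\}$, let $K_h=13\sqrt{Lh}$. The seminorm $\|z\|_Q=(z^\top Qz)^{1/2}$ is $1$-Lipschitz and has Gaussian mean at most one. Therefore
$$
\mathbb P(\|W\|_Q>K_h)\le\eta^{72h},\qquad\mathbb P(|\xi_j(W)|>K_h)\le\eta^{72h}.\tag{5}
$$

**Step 3: A window with few statistics.** Divide $[0,1]$ into $k_0=\lceil4/\varepsilon\rceil\le t$ cells of equal length. If $N^*\le n$, then $N(I)\le n$ for some $I$ with $|I|>\varepsilon$. Such an interval contains a closed cell other than the first and the last. By (4), one fixed inner cell thus contains at most $n$ null $p$-values with probability at least $\eta/k_0\ge\eta^2$.

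The preimage of this cell under $\bar\Phi$ lies in $[-\sqrt{2L},\sqrt{2L}]$, and its length is at least $\sqrt{2\pi}/k_0\ge\varepsilon/2$. With $\ell=\varepsilon/8$, it therefore contains an interval $J=[u-2\ell,u+2\ell]$. Put $J'=[u-\ell,u+\ell]$ and
$$
N_J(z)=\#\{j:X_j(z)\in J\},\qquad N_h(z)=\#\{j:X_j(z)\in J',\ \theta_j\ge-2ht\}.
$$
The set $A=\{z:N_J(z)\le n\}$ satisfies $\gamma(A)\ge\eta^2$. Let $G_1$ be the corresponding set from Lemma 2.

**Step 4: Counts are stable under small rotations.** Define
$$Y_s=W\cos s+Z\sin s,\qquad Y_s'=Z\cos s-W\sin s.$$
For fixed $s$, these are independent standard Gaussian vectors, and
$$Z=Y_s\sin s+Y'_s\cos s,\qquad Y_{s+\Delta}=Y_s\cos\Delta+Y'_s\sin\Delta.$$
Put
$$
\delta_h=\frac{45\sqrt L}{t\sqrt h},\qquad\mu_h=\frac{\ell}{3ht},\qquad\Gamma_h=\Big\{s\in\mu_h\mathbb Z:\ |s|<\frac\pi2,\ \cos s\ge\frac1{3h}\Big\}.
$$
Then $\mu_h\le\delta_h$ and $|\Gamma_h|\le ht^2\le\eta^{-3h}$. Let $E_h$ be the event that $N_h(Y_s)>2N_J(Y_{s_0})$ for some $s,s_0\in\Gamma_h$ with $|s-s_0|\le3\delta_h$.

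Fix such a pair, put $\Delta=s_0-s$, and condition on $Y_s$. An index counted in $N_h(Y_s)$ satisfies $|\xi_j(Y_s)|\le3ht$ and
$$X_j(Y_{s_0})-X_j(Y_s)=(\cos\Delta-1)\,\xi_j(Y_s)+\xi_j(Y'_s)\sin\Delta.$$
The first term has modulus at most $\frac{27}2ht\delta_h^2$. This is an absolute multiple of $L/t$, and hence at most $\ell/2=C_0L/(16t)$ for large $C_0$. The conditional probability that $X_j(Y_{s_0})\notin J$ is therefore at most
$$\exp\{-\ell^2/(72\delta_h^2)\}\le\eta^{90h},$$
again for large $C_0$.

If $N_h(Y_s)>2N_J(Y_{s_0})$, then more than half of the counted indices have left $J$. By Markov's inequality, this has probability at most $2\eta^{90h}$. A union bound gives $\mathbb P(E_h)\le2\eta^{84h}$.

Now let
$$
G=\big\{z\in G_1:\ \|z\|_Q\le K_1,\ \ \mathbb P(E_h\mid Z=z)\le\eta^{72h}\text{ for all }h\big\}.
$$
By Lemma 2, (5) and Markov's inequality,
$$\gamma(G^c)\le\eta^3+\eta^{72}+\sum_h2\eta^{12h}\le2\eta^3.$$

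**Step 5: Extreme statistics pass through the window.** For $s\in\Gamma_h$, define the event
$$F_{j,h,s}=\{X_j(Y_s)\in J',\ N_h(Y_s)\le2n,\ \|Y'_s\|_Q\le2K_h\}.$$
Let $z\in G$ and $j$ satisfy $X_j(z)\ge t$ and $r:=\xi_j(z)\in[ht,2ht)$. We claim that
$$
\sum_{s\in\Gamma_h}\mathbb P(F_{j,h,s}\mid Z=z)\ge\eta^{69h}.\tag{6}
$$

Put $a=-\theta_j$, and define $\psi\in[0,\pi/2)$ by $\sin\psi=a/r$. Then $\cos^2\psi\ge1-a/r\ge1/(2h)$. Let $s_0$ be the largest multiple of $\mu_h$ not exceeding $\psi$. It belongs to $\Gamma_h$, and Lemma 2 gives
$$\mathbb P(Y_{s_0}\in A\mid Z=z)=P_{\sin s_0}(z,A)\ge\eta^{68h}.$$
Write $w=\xi_j(W)$. By (5) and the definition of $G$, the following four conditions hold simultaneously with conditional probability at least $\eta^{68h}-3\eta^{72h}\ge\eta^{69h}$:
$$Y_{s_0}\in A,\qquad|w|\le K_h,\qquad\|W\|_Q\le K_h,\qquad E_h\text{ does not occur}.$$
It suffices to show that they imply $F_{j,h,s}$ for some $s\in\Gamma_h$.

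We have
$$X_j(Y_s)=r(\sin s-\sin\psi)+w\cos s.$$
Since $2\delta_h\le\frac12\cos\psi$, every $s$ with $|s-\psi|\le2\delta_h$ satisfies $|s|<\pi/2$ and $\frac12\cos\psi\le\cos s\le\frac32\cos\psi$. Consequently,
$$
\pm X_j(Y_{\psi\pm\delta_h})\ge\frac{\cos\psi}2\,(r\delta_h-3K_h)\ge\frac{6\sqrt{Lh}}{2\sqrt{2h}}\ge\sqrt{2L}\ge|u|.
$$
So the path $s\mapsto X_j(Y_s)$ takes the value $u$ within distance $\delta_h$ of $\psi$. Its Lipschitz constant is at most $r+|w|\le3ht$. Hence there is an $s\in\Gamma_h$ with $|s-\psi|\le2\delta_h$ and $X_j(Y_s)\in J'$.

As $|s-s_0|\le3\delta_h$ and $E_h$ does not occur, we have $N_h(Y_s)\le2N_J(Y_{s_0})\le2n$. Finally, $\|Y'_s\|_Q\le\|z\|_Q+\|W\|_Q\le2K_h$. This proves (6).

**Step 6: Counting from the window.** Let
$$f_{j,h}(r)=\frac{\mathbf 1\{ht\le r<2ht,\ r+\theta_j\ge t\}}{\bar\Phi(r+\theta_j)}.$$
The left-hand side of (2) equals $\sum_h\sum_{j\notin D}f_{j,h}(\xi_j(Z))$. By (6),
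$$
\mathbb E\Big[\mathbf 1_G(Z)\sum_{j\notin D}f_{j,h}(\xi_j(Z))\Big]\le\eta^{-69h}\sum_{s\in\Gamma_h}\mathbb E\sum_{j\notin D}f_{j,h}(\xi_j(Z))\,\mathbf 1_{F_{j,h,s}}.\tag{7}
$$
Fix $s$ and condition on $Y_s$. Only indices counted in $N_h(Y_s)$ can contribute to the last sum, and only if $N_h(Y_s)\le2n$.

For such an index, put $a=-\theta_j$, $u'=X_j(Y_s)$, $\xi=u'+a$ and $\xi'=\xi_j(Y_s')$. Then $\xi_j(Z)=\xi\sin s+\xi'\cos s$, where $\xi'$ is standard normal. Consider a value $r$ with $f_{j,h}(r)>0$, and write $x=r-a\ge t$. We have
$$\frac{(r-\xi\sin s)^2}{\cos^2s}\ge r^2-\xi^2=x^2-u'^2+2a(x-u'),$$
and $|u'|\le\sqrt{2L}\le x/2$. Hence the conditional density of $\xi_j(Z)$ at $r$ is at most $3h\,\eta^{-1}\varphi(x)\,e^{-ax/2}$.

We next show that, for $j\notin D$,
$$
e^{-ax/2}\ \mathbb P\big(\|Y_s'\|_Q\le2K_h\ \big|\ Y_s,\ \xi_j(Z)=r\big)\le\eta^{90h}.\tag{8}
$$

- Suppose $a>a_0$. Then $\min(a,x)\ge a_0$ and $\max(a,x)\ge ht/2$. So $ax/2\ge a_0ht/4=90Lh$.
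- Suppose $a\le a_0$. Then $b:=\|v_j\|_Q>80\sqrt L/t$, because $j\notin D$. Moreover, $\xi'\ge r-|\xi|\ge ht/2$. The vector $e=Qv_j/b$ satisfies $|e|\le1$, $\langle e,v_j\rangle=b$ and $\langle e,Y_s'\rangle\le\|Y_s'\|_Q$. Given $Y_s$ and $\xi'$, the variable $\langle e,Y'_s\rangle$ is normal with variance at most one and mean $b\xi'\ge40\sqrt{Lh}$. Since $2K_h=26\sqrt{Lh}$, the probability in (8) is at most $e^{-98Lh}$.

This proves (8). Now $\varphi(x)/\bar\Phi(x)\le4ht$, and $r$ ranges over a set of length at most $ht$. So each contributing index has conditional expectation at most
$$12h^3t^2\eta^{-1}\eta^{90h}\le\eta^{83h}.$$
The right-hand side of (7) is therefore at most $\eta^{-69h}\eta^{-3h}\cdot2n\,\eta^{83h}=2n\eta^{11h}$. The sum over $h$ is at most $n\eta^{10}$.

By Markov's inequality, (2) fails with probability at most $2\eta^3+\eta^9\le\eta$. This also holds for $n=0$, because the sum in (2) then vanishes almost surely on $\{Z\in G\}$. ∎

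### Proof of Theorem 2

Apply Theorem 1 with $\eta=\alpha/t$, so that $\varepsilon=C_0\omega$. For large $C_1$, the assumption $C_1B\omega\le1$ implies
$$B\varepsilon\le\tfrac14,\qquad\eta\le\min(\alpha\omega,\tfrac14),\qquad B\le1/\eta,\qquad\kappa\le e^{-t^2/2}\le\eta^6.$$

Suppose first that $n\le\alpha/\kappa$. On the event (2), no $j\in\mathcal N\setminus D$ has $p_j\le\kappa$, since its term would be at least $1/\kappa>\eta n$. All three error rates are thus at most $|D|\kappa+\eta\le\alpha+\eta$.

Now let $n>\alpha/\kappa\ge\eta^{-5}$. On the event (1),
$$\mu:=\mathbb E[\hat m\mid X]\ge(1-B\varepsilon)n\ge\eta^{-4}.$$
Chebyshev's inequality then gives $\mathbb P(\hat m<(1-\eta)\mu\mid X)\le B/(\eta^2\mu)\le\eta$. Hence there is an event $\Omega_0$ of probability at least $1-3\eta$ on which (2) holds and
$$\hat m\ge n':=(1-\eta)(1-B\varepsilon)n.$$
Put $q=\alpha/n'$. We show that each error rate is at most
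$$
q|D|+q\eta n+3\eta\le\frac{\alpha(1+\eta)}{(1-\eta)(1-B\varepsilon)}+3\eta,\tag{9}
$$
which is at most $\alpha(1+C_1B\omega)$ for large $C_1$.

In case (b), every rejected index has $p_j\le q$ on $\Omega_0$. By (2), the number of false rejections outside $D$ is at most $q\eta n$ there. Each $j\in D$ has $\mathbb P(p_j\le q)\le q$. This gives (9).

In cases (a) and (c), every rejected index has $1/R\le q/p_j$ on $\Omega_0$, where we use $\beta(r)\le r$ in case (a). By (2), the indices outside $D$ contribute at most $q\eta n$ to the false discovery proportion on $\Omega_0$. It remains to show, for $j\in D$, that
$$\mathbb E\big[\mathbf 1_{\Omega_0}\mathbf 1\{j\in\mathcal R\}/\max(R,1)\big]\le q.$$
The arguments are those of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008).

In case (a), the integrand is at most $f(p_j)$, where
$$f(p)=\sum_{k=1}^m\frac1k\,\mathbf 1\{q\beta(k-1)<p\le q\beta(k)\}.$$
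This function is non-increasing on $(0,1]$, and $p_j$ is stochastically not smaller than a uniform variable. Thus $\mathbb Ef(p_j)\le\int_0^1f\le q\sum_k\nu_k=q$.

In case (c), let $R'$ be defined by (3) with $\max(\hat m,n')$ in place of $\hat m$. Then $R'=R$ on $\Omega_0$, and $R'$ is non-increasing in each $p$-value. The integrand is at most $\mathbf 1\{p_j\le qR'\}/\max(R',1)$. Condition on $(X_k-\Sigma_{kj}X_j)_{k\le m}$, which is independent of $X_j$. Since all $\Sigma_{kj}\ge0$, the number $R'$ is then a non-increasing function of $p_j$.

The set $\{p_j\le qR'\}$ is therefore either empty or an interval with endpoints $0$ and some $p^*>0$, on which $R'\ge p^*/q$. The conditional expectation is at most $\mathbb P(p_j\le p^*)\,q/p^*\le q$. ∎

### Proof of Theorem 3

Put $\Lambda=\log(1/\alpha)$. We prove the bound with $T=\max(t,\Lambda,T_0)$ for a large absolute constant $T_0$. This changes only the constant $c_0$. Let
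$$
L=\log(T/\alpha),\quad a=\frac{\Lambda}{16T\sqrt L},\quad\sigma=\sqrt{1-a^2},\quad z_0=4\sqrt L,\quad\kappa_*=\bar\Phi(T),\quad\nu=\frac{\kappa_*}{8\alpha}.
$$
Note that $1\le\Lambda\le L\le2T$, $\kappa_*\le\kappa$, and $az_0=\Lambda/(4T)\le1/4$.

**The model.** Take $m_0$ null statistics $X_j=aZ_0+\sigma Z_j$, with independent standard normal $Z_0,Z_1,\dots$. Add $\lceil\nu m_0\rceil$ further independent statistics with mean $m_0$, and let $m_0\to\infty$.

Given $Z_0=z$, the following limits hold almost surely. The largest non-null $p$-value tends to zero. The ecdf of the null $p$-values converges uniformly to $F_z$, and $\hat m/m_0\to g(z)$, where
$$F_z(\bar\Phi(x))=\bar\Phi\Big(\frac{x-az}\sigma\Big),\qquad g(z)=2\bar\Phi(az/\sigma)<2.$$

**The rejection threshold.** Let $z\le z_0$. Then $g(z)\ge1/2$. For $y=\bar\Phi(x)$ with $t\le x\le T$,
$$\frac{F_z(y)}y\le\frac{\bar\Phi(x-az_0)}{\bar\Phi(x)}\le e^{2Taz_0}=\alpha^{-1/2}.$$
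Since $\alpha\le1/16$, it follows that
$$\alpha\,(\nu+F_z(y))/g(z)\le\tfrac34y\qquad\text{for all }y\in[\kappa_*,\kappa].$$

The test rejects exactly the $p$-values not exceeding $\tau=\min(\kappa,\alpha R/\hat m)$. By the last display, $\tau<\kappa_*$ for all large $m_0$, and thus $\tau=\alpha R/\hat m$. All false null hypotheses are eventually rejected, so eventually also $\tau\ge\alpha\nu/2=\kappa_*/16$. The false discovery proportion therefore equals
$$\frac{\alpha F_z(\tau)}{\tau\,g(z)}+o(1),\qquad\text{where }\tau=\bar\Phi(x)\text{ with }T\le x\le T+3/T.$$

On this range of $x$, the derivative of $\log\{F_z(\bar\Phi(x))/\bar\Phi(x)\}$ is
$$\chi(x)-\sigma^{-1}\chi\big((x-az)/\sigma\big)=O(a|z|+a^2T),$$
because $\chi$ is $1$-Lipschitz. Here and below, implied constants are absolute. Hence
$$\frac{F_z(\tau)}\tau\ge\frac{F_z(\kappa_*)}{\kappa_*}\big(1-O(a|z|/T+a^2)\big).$$

**The expectation.** The ratio $F_z(\kappa_*)/\kappa_*$ is the density of the law of $Z_0$ given $X_1\ge T$, relative to its unconditional law. Also, $1/g(z)\ge2-g(z)=2\Phi(az/\sigma)$. Given $X_1$, we can write $Z_0=aX_1+\sigma Z'$ with a standard normal $Z'$. In particular, $\mathbb E[\,|Z_0|\mid X_1\ge T]\le2aT+1$. Fatou's lemma now yields
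$$
\frac{\mathrm{FDR}^*(\alpha,\kappa)}\alpha\ge\mathbb E\big[2\Phi(aZ_0/\sigma)\mid X_1\ge T\big]-2\,\mathbb P(Z_0>z_0\mid X_1\ge T)-O(a/T+a^2).
$$

Since $a^2T\le1$, the first term satisfies
$$\mathbb E\Big[2\Phi\big(a^2X_1/\sqrt{1-a^4}\big)\ \Big|\ X_1\ge T\Big]\ge2\Phi(a^2T)\ge1+\tfrac23a^2T.$$
Since $2aT\le\sqrt L$, the probability in the second term is at most
$$\mathbb P(X_1>2T\mid X_1\ge T)+\bar\Phi(3\sqrt L)\le e^{-T^2}+T^{-4}.$$

Finally, $a^2T=\Lambda^2/(256\,TL)\ge1/(512T^2)$ and $aT^2\ge\sqrt T/23$. For large $T_0$, the error terms therefore sum to at most $a^2T/3$. We conclude that
$$\mathrm{FDR}^*(\alpha,\kappa)\ge\alpha\Big(1+\frac{\Lambda^2}{768\,T\log(T/\alpha)}\Big).\qquad∎$$
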